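# Distribution-Free Distribution Regression with Bags of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, a response $Y=f(P)+\mu$ is predicted from a bag of $n$ points drawn from an unobserved distribution $P$, after training on $m$ labelled bags. The risk bound of Póczos, Rinaldo, Singh and Wasserman (2013) needs a Hölder functional $f$ and growing bags. We replace it by an oracle inequality that holds for every $n\ge1$ and every bounded $f$. It compares the estimator, with leading constant one, to the best possible predictor based on a bag. For covariates of doubling dimension $d$ we find the minimax remainder jointly in $m$ and $n$. For Lipschitz densities in dimension $k>d$ it is $\min\{1,(n^{d+k}/m)^{1/(k+1)}\}$, up to constants. If $f$ is Hölder, the remainder is polynomially small in $m$, uniformly in $n$.

## 1 Introduction

Let $P_1,\dots,P_m,P$ be independent draws from an unknown measure $\mathcal P$ on the distributions on $[0,1]^k$. We identify a distribution $P$ with its density $p$, and $\|\cdot\|$ is the $L_1$ norm. Each $P_i$ comes with a response $Y_i=f(P_i)+\mu_i$ and is seen only through a bag $\mathcal X_i\sim P_i^{\otimes n}$. The task is to predict the response $Y$ that goes with a new bag $\mathcal X\sim P^{\otimes n}$.

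Define the small ball probability and its inverse moment by
$$\Phi_P(h)=\mathcal P\{Q:\|q-p\|\le h\},\qquad \Psi(h)=\mathbb E[1/\Phi_P(h)].$$
For Lipschitz densities and a $\beta$-Hölder $f$, Theorem 1 of Póczos et al. (2013) bounds the risk $R=\mathbb E|\hat f(\mathcal X)-f(P)|$ of their kernel-kernel estimator by a constant times
$$\frac{\Psi(h)}{h\,n^{1/(k+2)}}+h^\beta+\sqrt{\frac{\Psi(h)}m}+\frac{\Psi(h)}m+(m+1)e^{-n^{k/(k+2)}/2}.\tag{1}$$
It assumes that $n$ grows with $m$ and that $h\gtrsim n^{-1/(k+2)}$.

A bound of this kind mixes the error due to limited training data with the error that even a predictor knowing $\mathcal P$ and $f$ would make. Squared loss separates the two. If $g(\mathcal X)=\mathbb E[f(P)\mid\mathcal X]$ is the Bayes predictor, then
$$\mathbb E(\hat f(\mathcal X)-f(P))^2=\underbrace{\mathbb E(g(\mathcal X)-f(P))^2}_{B_n}+\underbrace{\mathbb E(\hat f(\mathcal X)-g(\mathcal X))^2}_{\mathcal E(m,n)}.\tag{2}$$
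No method has risk below $B_n$. We call $\mathcal E(m,n)$ the *regret*.

*Our main result* bounds the regret in terms of $\Psi$, with no condition on $n$ and no need for continuity of $f$. Under the doubling condition we sharpen the bound and prove matching lower bounds. In particular, for Lipschitz densities and arbitrary bounded $f$, the Bayes risk can be attained asymptotically and uniformly if and only if $n^{d+k}=o(m)$.

**Outline.** Section 2 reviews earlier work and Section 3 defines the estimator. The general bound is stated in Section 4 and proved in Section 5. Section 6 gives the minimax rates, and Section 7 lists what we leave open. The lemmas are proved in the supplementary material.

## 2 Related work

The closest work is Póczos et al. (2013), whose model we use. In doubling dimension $d$, their bound gives
$$R\lesssim m^{-\beta/(2\beta+d)}+n^{-\beta/((k+2)(\beta+d+1))}.$$
Ramazanli (2022) studies a nearest-neighbor method under a doubling condition. Another line of work places $f$ in a reproducing kernel Hilbert space (Szabó et al., 2016; Fang et al., 2020; Bachoc et al., 2025; Wang et al., 2026). These analyses treat the finite bag as a perturbation, so their bounds vanish only as $n\to\infty$.

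Regret against the Bayes rule is the standard criterion of empirical Bayes theory (Robbins, 1956). Jiang and Zhang (2009) control it through the entropy of Gaussian mixtures, and Kang et al. (2026) treat functions of the latent parameter. Wakayama and Suzuki (2025) use the decomposition (2) for in-context learning. In our problem the latent parameter is a density, and the dependence on $n$ is the main question.

The law of a bag is a mixture of products of smooth densities. Vandermeulen and Ledent (2021) and Chhor et al. (2025) estimate such mixtures with finitely many components and a fixed number of factors. We need entropy bounds for continuous mixtures whose number of factors is polynomial in $m$.

Several of our tools are borrowed:

- progressive exponential weighting (Catoni, 2004; Juditsky et al., 2008);
- minimum distance selection (Yatracos, 1985; Devroye and Lugosi, 2001);
- ball growing (Leighton and Rao, 1999);
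- Assouad's method (see Tsybakov, 2009).

Our two entropy bounds adapt the ideas of multilevel corrections (Giles, 2008) and of sparse tensor products (Smolyak, 1963). To our knowledge, these bounds, the lower-bound construction and the resulting joint rates in $(m,n)$ are new.

## 3 The Aggregated Estimator

Let $\Pi_i$ average a function over the dyadic cubes of side $2^{-i}$. Fix $0<s\le1$ and $\Lambda>0$, put $\kappa=k/s\ge1$, and let
$$\mathcal H=\{\text{densities }p:\ \|p-\Pi_ip\|\le\Lambda2^{-is}\text{ for all }i\ge0\}.$$
This convex class contains all $s$-Hölder densities with constant $\Lambda k^{-s/2}$. Lipschitz densities correspond to $\kappa=k$.

We write $N(\epsilon,A)$ for the size of a smallest $\epsilon$-net of a set $A$, with points in $A$. We fix such a net $\mathcal H_\epsilon$ of $\mathcal H$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$.

Given densities $q_1,\dots,q_K$, a bag with empirical measure $P_n$ *selects* the first index $i$ that minimizes $\max_A|\int_Aq_i-P_n(A)|$. Here $A$ ranges over the sets $\{q_j>q_{j'}\}$.

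Put $\epsilon_j=2^{-j}/n$ and $\mathcal Z=n^{-1}\mathbb Z\cap[-1,1]$. For a vector $\mathbf K=(K_0,\dots,K_\ell)$ of positive integers, consider random pairs $(Z,p)\in\mathcal Z\times\mathcal H$ whose range has successively finer partitions $\mathcal T_0,\dots,\mathcal T_\ell$ with two properties:

- $\mathcal T_j$ has at most $K_j$ cells;
- on each cell of $\mathcal T_j$, $Z$ is constant and $p$ stays in a set of diameter at most $\epsilon_j$.

Let $\mathcal S(\mathbf K)$ be the set of the resulting laws $\mathbb E[\delta_Z\otimes p^{\otimes n}]$ of a label and a bag.

The estimator combines three kinds of rules, all with values in $[-1,1]$.

1. **Prototype rules.** Choose a dyadic $h$, an integer $K$, and pairs $(q_i,c_i)\in\mathcal H_h\times(h\mathbb Z\cap[-1,1])$ for $i\le K$. Predict $c_i$ when the bag selects $i$.
2. **Corrected rules.** Choose a prototype rule $g_0$, a width $W$ with $W/2$ dyadic, a vector $\mathbf K$, a dyadic $u$, and a law $\tilde\nu$ in a fixed smallest $u$-net of $\mathcal S(\mathbf K)$. Clip $Z$ to $[g_0(\mathcal X)-W,\,g_0(\mathcal X)+W]$, and predict its conditional mean given $\mathcal X$ under $\tilde\nu$.
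3. **Kernel rules.** Let $\hat p_j$ and $\hat p$ be the densities that $\mathcal X_j$ and $\mathcal X$ select from $\mathcal H_{b_n}$, where $b_n=n^{-1/(2+\kappa)}$. Choose $i\in\mathbb Z$. Predict the average of the $Y_j$ with $j\le m/2$ and $\|\hat p_j-\hat p\|\le2^i$, or $0$ if there are none.

The weight $\pi_\alpha$ of a rule $g_\alpha$ is a product over the choices that define it. An integer $i$, or a dyadic number $2^{-i}$, contributes $(|i|+3)^{-2}$. A choice from a finite set, including the kind of rule, contributes the reciprocal of the size of that set. Thus $\sum_\alpha\pi_\alpha\le1$. We call $\log(1/\pi_\alpha)$ the *cost* of the rule.

Consider the $m'=\lceil m/2\rceil$ training pairs with index above $m/2$, and let $L_t(\alpha)$ be the total squared error of $g_\alpha$ on the first $t$ of them. The estimator is
$$\hat f=\frac1{m'+1}\sum_{t=0}^{m'}\hat f_t,\qquad \hat f_t=\frac{\sum_\alpha\pi_\alpha e^{-L_t(\alpha)/8}g_\alpha}{\sum_\alpha\pi_\alpha e^{-L_t(\alpha)/8}}.$$
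It uses $s$ and $\Lambda$, and nothing else about $f$ or $\mathcal P$.

**Assumptions**

- *(B1) Functional.* $|f(P)-f(Q)|\le L\|p-q\|^\beta$ for some $0\le\beta\le1$. For $\beta=0$ we take $L=2$, so that by (B3) nothing is assumed beyond measurability.
- *(B2) Densities.* $\mathcal P$ is supported on $\mathcal H$.
- *(B3) Responses.* $|Y|\le1$, $\mathbb E[Y\mid P]=f(P)$, and $Y$ is independent of $\mathcal X$ given $P$.

The setting of (1) is a special case, after rescaling and truncating all bags to the smallest size.

## 4 Upper Bound on Risk

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k,s,\Lambda,L,\beta$ and, in Section 6, on the doubling parameters.

**Theorem 1.** *Assume (B1)–(B3). For all $m\ge16$, $n\ge1$ and $0<h\le1$,*
$$\mathbb E(\hat f(\mathcal X)-f(P))^2\le B_n+C\log^3m\left\{\Big(h^2+\frac1n\Big)^{\beta}\min(1,nh)+\frac{\Psi(h)}{mh^\kappa}\right\},\tag{3}$$
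*and also*
$$\mathbb E(\hat f(\mathcal X)-f(P))^2\le C\left\{h^{2\beta}+n^{-2\beta/(2+\kappa)}+\frac{\Psi(h)+\log\log m}m\right\}.\tag{4}$$

Inequality (3) is the main assertion. The first term in its braces tends to zero with $h$ for every fixed $n$, even if $\beta=0$. That term is also at most $2h^\beta$ for all $n$. So if $\beta>0$ and $\Psi(h)\lesssim h^{-d}$, then
$$\sup_{n\ge1}\mathcal E(m,n)\lesssim m^{-\beta/(\beta+d+\kappa)}\log^3m .\tag{5}$$

Inequality (4) has a routine proof, and we include it for comparison with (1). Under the hypotheses of (1) it gives
$$R\lesssim h^\beta+\sqrt{(\Psi(h)+\log\log m)/m}.$$
The first, fourth and fifth terms of (1) have disappeared. The term $\log\log m$ is the cost of choosing the bandwidth. If $h$ is supplied, as it is in (1), the corresponding kernel rule can be given constant weight, and this term disappears too.

## 5 Proof of Theorem 1

We approximate the joint law of the bag and a randomly rounded version of $f(P)$. An $L_1$ error $u$ in this law causes regret of order $u$. If a prototype rule already locates $f(P)$ to within $\omega$, clipping reduces the regret to $\omega^2u$. It then remains to bound the entropy of the possible joint laws.

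### 5.1 Technical Results

The first two lemmas are standard.

**Lemma 2.** *For every rule, $\mathcal E(m,n)\le\mathbb E(g_\alpha(\mathcal X)-g(\mathcal X))^2+16\log(1/\pi_\alpha)/m$.*

**Lemma 3.** *(a) For $0<\epsilon\le1$, $\log|\mathcal H_\epsilon|\le C\epsilon^{-\kappa}$.*

*(b) With probability at least $1-2K^2e^{-2nt^2}$, a bag from $p$ selects from $q_1,\dots,q_K$ a density within $3\min_i\|q_i-p\|+4t$ of $p$.*

The next lemma turns small ball probabilities into covering numbers.

**Lemma 4.** *If $\Psi(h)\le m$, there is a set $A\subset\mathcal H$ with $\mathcal P(A)\ge1-1/m$ and $N(2\lceil2\log m\rceil h,A)\le e\Psi(h)$.*

Up to a constant factor, the cost of specifying $\tilde\nu$ is at most
$$H(u,\mathbf K)=\log N(u,\mathcal S(\mathbf K))+\sum_{j=0}^\ell\log(K_j+2)+\log(2+1/u).$$

**Lemma 5.** *Let $A\subset\mathcal H$ satisfy $\mathcal P(A)\ge1-1/m$. Let $h$ be dyadic, and put $\omega^2=(h^2+n^{-1}\log m)^\beta$.*

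*(a) We have $\mathcal E(m,n)\le C\{\omega^2+N(h,A)/(mh^\kappa)\}$.*

*(b) If $K_j\ge4N(\epsilon_j/4,A)$ for $0\le j\le\ell$, then for every $u>0$,*
$$\mathcal E(m,n)\le C\left\{\omega^2u+\frac{H(u,\mathbf K)}m+\frac{N(h,A)}{mh^\kappa}\right\}.$$

The last lemma is the main entropy estimate. The finest scale enters the error quadratically, and errors made at level $j$ are damped by $2^{-j}$.

**Lemma 6.** *Let $0<t_j\le2^{-j}$ for $0\le j\le\ell$, and put $u=4^{-\ell}+\sum_j2^{-j}t_j$. Then*
$$H(26u,\mathbf K)\le C\sum_{j=0}^\ell K_j(n/t_j)^\kappa .$$

### 5.2 Proof of Equation 3

The regret is at most $4$. So (3) is trivial unless $\Psi(h)h^{-\kappa}\le m$ and $2\lceil2\log m\rceil h\le1$. Assume both, and round the last quantity up to a dyadic number $h'$. Lemma 4 gives a set $A$ with $N(h',A)\le e\Psi(h)$. We apply Lemma 5 at $h'$, where
$$\omega^2\le C(h^2+1/n)^\beta\log^2m.$$

If $nh'\ge1/4$, then $1\le C\min(1,nh)\log m$, and part (a) gives (3).

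Otherwise choose $\ell\ge0$ with $h'\le\epsilon_\ell/4<2h'$. Since $\Psi\ge1$, we have $h\ge1/m$, so $\ell\le C\log m$. Take $K_j=4N(h',A)$ and $t_j=2^{-\ell}$ for all $j$. In Lemma 6 we then have
$$u\le3\cdot2^{-\ell}\le Cnh\log m,\qquad H(26u,\mathbf K)\le C\Psi(h)h^{-\kappa}\log m.$$
Part (b) of Lemma 5 gives (3). $\square$

### 5.3 Proof of Equation 4

We may assume $\beta>0$. Since $\Psi$ is nonincreasing, we may also assume $h\ge\max(b_n,m^{-1/(2\beta)})$.

A set of diameter at most $h$ contributes at most $1$ to the integral $\Psi(h)$. Hence $\Psi(h)\le|\mathcal H_{b_n/2}|$.

Call a bag *bad* if $\|\hat p-p\|>C_0b_n$, and let $\eta$ be the supremum over $p\in\mathcal H$ of the probability of this event. Because $nb_n^2=b_n^{-\kappa}$, Lemma 3 lets us choose $C_0$ so that $\eta\Psi(h)\le b_n^2/2$.

Take the kernel rule whose bandwidth lies in $[(1+2C_0)h,\,2(1+2C_0)h)$. It costs at most $C\log\log m$. Condition on $P$ and on a test bag that is not bad. Each training bag then enters the average with a probability $\psi\ge\Phi_P(h)/2$.

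Given the number $M$ of bags that enter, their responses are i.i.d. Their mean is within $Ch^\beta+2\min(1,\eta/\psi)$ of $f(P)$. The variance and the event $M=0$ together contribute at most $\mathbb E[2/(M+1)]\le C/(m\psi)$. The conditional risk is therefore at most
$$Ch^{2\beta}+C(\eta+1/m)/\Phi_P(h).$$
Integrate, add $4\eta$ for bad test bags, and apply Lemma 2 together with (2). $\square$

## 6 Doubling Dimension

As in Póczos et al. (2013), we say that $\mathcal P$ has doubling dimension $d>0$ if
$$\Phi_P(t)\le(c_0/\eta)^d\,\Phi_P(\eta t)\tag{6}$$
for all $P$ in its support, all $t>0$ and all $0<\eta<1$.

Let $\mathcal E^*(m,n)$ be the minimax regret over all models satisfying (B1)–(B3) and (6). For the lower bounds we assume that $\Lambda$ and $c_0$ exceed constants depending on $d,k,s$. Throughout this section $m$ exceeds a constant. We write $\Gamma$ for a factor $\exp(C\sqrt{\log m})=m^{o(1)}$, whose constant may change from line to line.

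For $d\le\kappa$, define
$$\rho(m,n)=\min\Big\{1,\ \big(n^{d+\kappa}/m\big)^{1/(1+\kappa)}\Big\}.$$
For $d>\kappa$, put $\theta=1-\kappa/d$ and $\gamma_r=1+\sum_{i=0}^{r-1}\theta^i$, and define
$$\rho(m,n)=\min\Big\{1,\ \inf_{r\ge1}\big(n^{(r+1)(d+\kappa)}/m^{\gamma_r}\big)^{1/(d+\kappa+\gamma_r)}\Big\}.$$

**Theorem 7 (arbitrary functionals).** *Let $\beta=0$. The following hold for all $n\ge1$.*

*(a) If $d<\kappa$, then $c\rho(m,n)\le\mathcal E^*(m,n)\le C\rho(m,n)$. If $d=\kappa$, the same holds with an extra factor $\log(e/\rho)$ in the upper bound.*

*(b) If $d>\kappa$, then $\Gamma^{-1}\rho(m,n)\le\mathcal E^*(m,n)\le\Gamma\rho(m,n)$.*

*(c) For every $d$ and every sequence $n=n(m)$, $\mathcal E^*(m,n)\to0$ if and only if $n^{d+\kappa}/m\to0$.*

**Theorem 8 (Hölder functionals).** *Let $0<\beta\le1$ and $m\ge n^{\beta+(d+\kappa)/2}$. Then*
$$\Gamma^{-1}n^{-\beta}\rho(m,n)\le\mathcal E^*(m,n)\le\Gamma n^{-\beta}\rho(mn^{-\beta},n).$$
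*Put $\zeta=d+\kappa+\beta(2+\kappa+2d\,\mathbf 1\{d>\kappa\})$. If $m\ge n^\zeta$, then also*
$$\mathcal E^*(m,n)\ge\Gamma^{-1}n^{-\beta}\rho(mn^{-\beta},n).$$

The estimator of Section 3 attains all these upper bounds. The lower bounds for $d\le\kappa$, and the one in Theorem 7(c), use only $s$-Hölder densities.

For example, take the model of Póczos et al. with Lipschitz $f$ and $d\le k$. Up to $\Gamma$, the minimax regret is $1/n$ for $n^{1+(d+k)/2}\le m\le n^{d+k}$. It is $(n^d/m)^{1/(k+1)}$ for $m\ge n^{d+2k+2}$.

For $d>\kappa$, the rate passes through infinitely many regimes as $\log m/\log n$ grows. In regime $r$, our lower bound uses $r$ rare points of the bag to locate $P$, and one further point to predict $Y$.

For the proofs we parametrize $\rho$ by a resolution $0<\epsilon\le1/n$. Put
$$\begin{aligned}U(\epsilon)&=n\epsilon,&V(\epsilon)&=n^d\epsilon^{-\kappa}&&(d\le\kappa),\\ U(\epsilon)&=n\epsilon\prod_{i\ge0}\min(1,n\epsilon^{\theta^i})=\inf_{r\ge1}n^{r+1}\epsilon^{\gamma_r},\qquad&V(\epsilon)&=\epsilon^{-d-\kappa}&&(d>\kappa).\end{aligned}\tag{7}$$
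For $x>n^{d+\kappa}$, let $\epsilon(x)$ solve $V=xU$. For other $x$, let $\epsilon(x)=1/n$. Solving the equation shows that $\rho(x,n)=U(\epsilon(x))$. We always have $V\ge xU$ at $\epsilon(x)$, and $x\rho(x,n)$ is nondecreasing in $x$.

By (6), $\Phi_P(h)\ge ch^d$ for $h\le1$. So the support $A$ of $\mathcal P$ has $N(h,A)\le Ch^{-d}$, and Lemma 5 applies with $K_j=\lceil C\epsilon_j^{-d}\rceil$. We use these $K_j$ from now on.

**Lemma 9.** *If $n^{d+\kappa}<x\le m$ and $\epsilon=\epsilon(x)$, then $H(\Gamma U(\epsilon),\mathbf K)\le\Gamma V(\epsilon)$ for a suitable $\ell$.*

**Lemma 10.** *Let $0<\epsilon\le1/n$.*

*(a) For any $d$, if $\beta=0$ and $mn\epsilon\le cn^d\epsilon^{-\kappa}$, then $\mathcal E^*\ge cn\epsilon$.*

*(b) For any $d$ and $\beta$, if $\epsilon\ge m^{-2}$ and $\Gamma mU(\epsilon)(n^{-\beta}+n\epsilon)\le V(\epsilon)$, then $\mathcal E^*\ge\Gamma^{-1}n^{-\beta}U(\epsilon)$.*

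**Proof of Theorems 7 and 8.** *Upper bounds.* Put $\lambda_j=2^{j(d-\kappa)/(1+\kappa)}$ and $\Sigma_\ell=\sum_{j=0}^\ell\lambda_j$. Lemma 6 with $t_j=2^j4^{-\ell}\lambda_j/\Sigma_\ell\le2^{-j}$ gives
$$H(52\cdot4^{-\ell},\mathbf K)\le Cn^{d+\kappa}4^{\ell\kappa}\Sigma_\ell^{1+\kappa}.\tag{8}$$
For $\beta=0$, Lemma 5(b) with $h=1$ therefore yields
$$\mathcal E(m,n)\le C\big\{4^{-\ell}+4^{\ell\kappa}\Sigma_\ell^{1+\kappa}n^{d+\kappa}/m\big\}.$$
We may assume $\rho<1$. For $d<\kappa$, $\Sigma_\ell$ is bounded and we take $4^{-\ell}\asymp\rho$. For $d=\kappa$, $\Sigma_\ell=\ell+1$ and we take $4^{-\ell}\asymp\rho\log(e/\rho)$. This proves the upper bounds in Theorem 7(a).

Taking $\ell$ fixed but arbitrarily large proves sufficiency in (c). Using Lemma 9 with $x=m$ in place of (8) proves the upper bound in (b).

For Theorem 8, take $h\asymp n^{-1/2}$ and $x=mn^{-\beta}$. Then $\omega^2\le Cn^{-\beta}\log m$ and $N(h,A)h^{-\kappa}\le Cn^{(d+\kappa)/2}$. If $x\le n^{d+\kappa}$, Lemma 5(a) suffices. Otherwise $n^{(d+\kappa)/2}\le V$, and Lemmas 5(b) and 9 bound the regret by
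$$\Gamma(n^{-\beta}U+V/m)=2\Gamma n^{-\beta}\rho(x,n).$$

*Lower bounds.* Apply Lemma 10(a) with $n\epsilon=\min\{1,(cn^{d+\kappa}/m)^{1/(1+\kappa)}\}$. This completes Theorem 7(a) and (c), and covers (b) when $n>m^2$.

In all remaining cases $n\le m^2$, so $\epsilon(x)\ge m^{-2}$ whenever $x\le m^2$. Lemma 10(b) with $\epsilon=\epsilon(2\Gamma m)$, and the monotonicity of $x\rho(x,n)$, give $\mathcal E^*\ge\Gamma^{-1}n^{-\beta}\rho(m,n)$.

Finally, $V/U\le n^{\zeta-\beta}$ at $\epsilon=n^{-1-\beta}$. For $d>\kappa$ this follows from $\min(1,n\epsilon^{\theta^i})\ge n^{-\beta\theta^i}$ and $\sum_i\theta^i=d/\kappa\le d$. Hence, if $m\ge n^\zeta$, the choice $\epsilon=\epsilon(2\Gamma mn^{-\beta})$ has $n\epsilon\le n^{-\beta}$. Lemma 10(b) applies to it and gives the last claim. $\square$

## 7 Discussion and Conclusion

Distribution regression does not need large bags, or a continuous functional, to predict almost as well as a bag allows. Small ball probabilities control the regret. Under the doubling condition, Theorem 7 gives its minimax order for all $m$ and $n$.

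Some gaps remain:

- For $\beta>0$, the bounds of Theorem 8 do not match when $n^{d+\kappa}<m<n^\zeta$. We also claim no optimality for (5), or for $m<n^{\beta+(d+\kappa)/2}$.
- For $d>\kappa$, the sharp lower bound uses densities in $\mathcal H$ that are not Hölder. The rate over Hölder densities may be faster, although the consistency threshold is the same.
- The estimator aggregates very large families of rules. We do not know whether an efficient method attains the same rates.

## Supplementary material

### Proof of Lemma 2

Condition on the first half of the data, and append one independent pair to the second half. Relabel these pairs $1,\dots,m'+1$, and put $W_t=\sum_\alpha\pi_\alpha e^{-L_t(\alpha)/8}$.

The function $e^{-y^2/8}$ is concave on $[-2,2]$. By Jensen's inequality,
$$W_{t+1}/W_t\le\exp\{-(Y_{t+1}-\hat f_t(\mathcal X_{t+1}))^2/8\}.$$
Multiply over $t$, and use $W_0\le1$ and $W_{m'+1}\ge\pi_\alpha e^{-L_{m'+1}(\alpha)/8}$. This gives
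$$\sum_{t=0}^{m'}(Y_{t+1}-\hat f_t(\mathcal X_{t+1}))^2\le L_{m'+1}(\alpha)+8\log(1/\pi_\alpha).$$
Take expectations, divide by $m'+1$, and use convexity of the square. Since $g(\mathcal X)=\mathbb E[Y\mid\mathcal X]$, subtracting $\mathbb E(Y-g(\mathcal X))^2$ finishes the proof. $\square$

### Proof of Lemma 3

(a) Let $I\ge0$ be minimal with $\Lambda2^{-Is}\le\epsilon/4$. We have $\Pi_0p=1$. For $1\le i\le I$, the function $(\Pi_i-\Pi_{i-1})p$ lies in a ball of radius $C2^{-is}$ in a space of dimension $2^{ik}$. By the volume bound, this ball has a net of accuracy $\epsilon2^{i-I}/8$ and log-size at most $C(I-i+1)2^{ik}$.

Summing over $i$ gives a cover of $\mathcal H$ by balls of radius $\epsilon/2$, with log-size at most $C2^{Ik}\le C\epsilon^{-\kappa}$. Moving the centers into $\mathcal H$ at most doubles the radius.

(b) Theorem 6.3 of Devroye and Lugosi (2001) bounds the error of the selected density by $3\min_i\|q_i-p\|+4\max_A|P_n(A)-P(A)|$. Apply Hoeffding's inequality to the at most $K^2$ sets $A$. $\square$

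### Proof of Lemma 4

Let $A=\{P:\Phi_P(h)\ge m^{-2}\}$ and $T=\lceil2\log m\rceil$. Markov's inequality gives $\mathcal P(A^c)\le1/m$.

For $P\in A$, some $1\le t\le T$ satisfies $\Phi_P((t+1)h)\le e\Phi_P(th)$. Otherwise we would have $\Phi_P((T+1)h)>e^Tm^{-2}\ge1$. Every $Q$ within $th$ of $P$ has $\Phi_Q(h)\le\Phi_P((t+1)h)$, so
$$\int_{\|q-p\|\le Th}\frac{d\mathcal P(Q)}{\Phi_Q(h)}\ge\frac1e .$$
A subset of $A$ with mutual distances above $2Th$ thus has at most $e\Psi(h)$ points. A maximal such subset is the required net. $\square$

### Proof of Lemma 5

We may assume $K:=N(h,A)\le m$.

(a) Take an $h$-net $p_1,\dots,p_K$ of $A$. Choose $q_i\in\mathcal H_h$ within $h$ of $p_i$, and a grid value $c_i$ within $h$ of $f(p_i)$. The resulting prototype rule $g_0$ costs at most $CKh^{-\kappa}$.

Use Lemma 3(b) with $t=(2n^{-1}\log m)^{1/2}$. With probability at least $1-2/m$, we have $P\in A$ and the selected index satisfies $\|p_i-p\|\le7h+4t$. On this event
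$$|g_0(\mathcal X)-f(P)|\le h+L(7h+4t)^\beta\le C\omega .$$
Lemma 2 now gives (a).

(b) *Rounding.* Put $\Delta=\lceil Ln^{1-\beta}\rceil/n$, so that $Ln^{-\beta}\le\Delta\le C\omega$. Consider the subset of $\mathcal Z$ formed by $1$ and the points $-1+i\Delta\in[-1,1]$. Let $Z$ be the unbiased random rounding of $f(P)$ to its two neighbors in this subset, independent of $\mathcal X$ given $P$. Then $g(\mathcal X)=\mathbb E[Z\mid\mathcal X]$. By the proof of (a), there is an admissible width $h\le W\le C\omega$ with
$$\mathbb P(|Z-g_0(\mathcal X)|>W)\le2/m .$$

*Partitions.* For each $j$ take a smallest $\epsilon_j/4$-net of $A$. Map $p\in A$ to a nearest point of net $\ell$, map that point to a nearest point of net $\ell-1$, and so on. The image in net $j$ is within $\epsilon_j/2$ of $p$. The fibers therefore form nested partitions with diameters at most $\epsilon_j$.

On a fiber, $f$ varies by at most $\Delta$, so $Z$ takes at most four values. Splitting the fibers by the value of $Z$ shows that the law of $(Z,\mathcal X)$ given $P\in A$ belongs to $\mathcal S(\mathbf K)$.

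*The corrected rule.* If $u\ge1$, then (b) follows from (a). Otherwise round $u$ up to a dyadic number. The corresponding net contains a law $\tilde\nu$ within $2u+2/m$ of the law $\nu$ of $(Z,\mathcal X)$. Let $\tilde g$ be the corrected rule built from $g_0$, $W$ and $\tilde\nu$. It costs at most $C\{Kh^{-\kappa}+H(u,\mathbf K)\}$.

Let $\nu_x$ and $\tilde\nu_x$ be the conditional laws of $Z$ given the bag $x$, chosen arbitrarily where undefined. Then
$$|g(x)-\tilde g(x)|\le2\nu_x\{|Z-g_0(x)|>W\}+W\|\nu_x-\tilde\nu_x\|.$$
The triangle inequality gives $\mathbb E\|\nu_{\mathcal X}-\tilde\nu_{\mathcal X}\|\le2\|\nu-\tilde\nu\|$. Squaring and integrating,
$$\mathbb E(g-\tilde g)^2\le16/m+8W^2\|\nu-\tilde\nu\|\le C(\omega^2u+1/m).$$
Apply Lemma 2. $\square$

### Proof of Lemma 6

For a density $q$ and an integrable function $e$, put
$$\partial_q(e)=\sum_{i=1}^nq^{\otimes(i-1)}\otimes e\otimes q^{\otimes(n-i)}.$$
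Replacing factors one at a time shows that, for densities $p,q,q'$,
$$\|p^{\otimes n}-q^{\otimes n}-\partial_q(p-q)\|\le\tfrac12n^2\|p-q\|^2,\qquad \|\partial_q(e)-\partial_{q'}(e)\|\le n^2\|q-q'\|\,\|e\|.\tag{9}$$

Let $\nu=\mathbb E[\delta_Z\otimes p^{\otimes n}]\in\mathcal S(\mathbf K)$. The barycenter $p_j=\mathbb E[p\mid\mathcal T_j]$ lies in $\mathcal H$ by Jensen's inequality. Let $q_j$ be a point of $\mathcal H_{t_j/n}$ nearest to $p_j$. Then $q_j$ is $\mathcal T_j$-measurable, and
$$\|q_j-p_j\|\le t_j/n,\qquad\|q_j-p\|\le2\epsilon_j,\qquad\|q_{j+1}-q_j\|\le3\epsilon_j .$$

Put $r_j=\mathbb E[\delta_Z\otimes\partial_{q_j}(p-q_j)]$. By (9), $\nu$ is within $2\cdot4^{-\ell}$ of $\mathbb E[\delta_Z\otimes q_\ell^{\otimes n}]+r_\ell$. Conditioning on $\mathcal T_0$ gives $\|r_0\|\le t_0$. Conditioning on $\mathcal T_{j+1}$ gives
$$r_{j+1}-r_j-\mathbb E[\delta_Z\otimes\partial_{q_j}(q_j-q_{j+1})]=\mathbb E\big[\delta_Z\otimes(\partial_{q_{j+1}}-\partial_{q_j})(p_{j+1}-q_{j+1})\big].$$
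By (9), the right side has norm at most $6\cdot2^{-(j+1)}t_{j+1}$. Hence $\nu$ is within $6u$ of
$$\mathbb E\Big[\delta_Z\otimes\Big(q_\ell^{\otimes n}+\sum_{j<\ell}\partial_{q_j}(q_j-q_{j+1})\Big)\Big].$$
The integrand is constant on the cells of $\mathcal T_\ell$ and has norm at most $7$. Rounding the vector of cell probabilities to $\ell_1$-accuracy $4^{-\ell}$ adds an error of at most $7u$.

The rounded expression is determined by the following data:

- the forest of cells, with at most $\prod_j4^{K_j}$ possibilities;
- the values of $Z$, with at most $(2n+1)^{K_0}$;
- the net points $q_j$, with at most $\exp\{C\sum_jK_j(n/t_j)^\kappa\}$;
- the rounded probabilities, with at most $(C4^\ell)^{K_\ell}$.

Since $n/t_j\ge n2^j$, the logarithm of each count is at most $C\sum_jK_j(n/t_j)^\kappa$. So are the other two terms of $H$. We have covered $\mathcal S(\mathbf K)$ by balls of radius $13u$, and moving their centers into the set gives a $26u$-net. $\square$

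### Proof of Lemma 9

Write $U,V$ for the values at $\epsilon$. From $V=xU$ we get $U\ge1/m$ and $n\le1/\epsilon\le m$. For $d\le\kappa$ the claim follows from (8) with $4^{-\ell}\asymp U$. So let $d>\kappa$, and take $\ell=\lfloor\log_2(1/U)\rfloor\le\log_2m$.

*Expansion.* Let $q_j$ be the dyadic histogram of $\mathbb E[p\mid\mathcal T_j]$ on the coarsest grid for which the definition of $\mathcal H$ guarantees error at most $\epsilon_j$. This grid has $N_j\le C\epsilon_j^{-\kappa}$ cubes, and $\|q_j-p\|\le2\epsilon_j$. Replacing $p$ by $q_\ell$ changes $\nu=\mathbb E[\delta_Z\otimes p^{\otimes n}]$ by at most $2^{1-\ell}$.

Put $\Delta_0=q_0$ and $\Delta_j=q_j-q_{j-1}$. Then $\|\Delta_0\|=1$, and $\|\Delta_j\|\le\min(2,6\epsilon_j)$ for $j\ge1$. Expand
$$q_\ell^{\otimes n}=\sum_{\mathbf j\in\{0,\dots,\ell\}^n}\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_n}.$$
With $z=2/(1+(\ell+1)^{-1/2})\ge1$, the terms with $\sum_ij_i>\ell$ have total norm at most
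$$z^{-\ell}\Big(1+\frac6n\sum_{j\ge1}(z/2)^j\Big)^n\le2^{-\ell}e^{7\sqrt{\ell+1}}\le\Gamma U .$$
We discard them.

Each remaining index is one of at most $n^\ell$ rearrangements of a sorted index $j_1\ge\dots\ge j_n$ with sum at most $\ell$. The classical bound $e^{\pi\sqrt{2i/3}}$ on the number of partitions of $i$ shows that there are at most $\Gamma$ sorted indices. Rearranging an index only permutes coordinates. So it suffices to describe
$$F_{\mathbf j}=\mathbb E[\delta_Z\otimes\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_n}]$$
for each sorted index. We set $j_i=0$ for $i>n$.

*Describing one term.* Fix $1\le t\le n$. The label $Z$ and all factors after the $t$-th are constant on each cell $D\in\mathcal T_{j_{t+1}}$. Thus
$$F_{\mathbf j}=\sum_D\delta_{Z(D)}\otimes\mathbb E[\mathbf 1_D\,\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_t}]\otimes\Delta_{j_{t+1}}(D)\otimes\cdots\otimes\Delta_{j_n}(D).$$
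For each $D$ we record:

- the value $Z(D)$;
- the expectation, which has norm at most $2^\ell$ in a space of dimension $\prod_{i\le t}N_{j_i}$;
- the functions $\Delta_0(D),\dots,\Delta_{j_{t+1}}(D)$, each in a space of dimension at most $N_{j_1}$.

There are at most $m^C$ cells, and $n\le m$. Rounding these vectors to accuracy $e^{-C\log^2m}$ therefore changes the whole expansion by at most $U$. The log-number of rounded descriptions of $F_{\mathbf j}$ is at most
$$C^{t+1}\log^3m\ \exp(\kappa S_t+dy_{t+1}),\qquad y_i=\log(1/\epsilon_{j_i}),\quad S_t=\sum_{i\le t}y_i .$$

*Choosing $t$.* Put $y=\log(1/\epsilon)$, so that $V=e^{(d+\kappa)y}$. It remains to find $t\le\min(n,C\log\log m)$ with
$$\kappa S_t+dy_{t+1}\le(d+\kappa)y.\tag{10}$$

If $n=1$, then $U=\epsilon^{1+d/\kappa}$ and $t=1$ works.

If $n\ge2$, let $r$ be the number of $i\ge0$ with $n\epsilon^{\theta^i}\le1$. Then $1\le r\le C\log\log m$ and $U=n^{r+1}\epsilon^{\gamma_r}$. Suppose that (10) fails for all $t\le r$. Since $y_1\ge y_2$, we get $S_1>y=\gamma_0y$. We also get
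$$S_{t+1}>\theta S_t+(2-\theta)y\qquad(1\le t\le r).$$
Because $\gamma_t=\theta\gamma_{t-1}+2-\theta$, induction gives $S_{r+1}>\gamma_ry$. Hence
$$\ell\log2\ge S_{r+1}-(r+1)\log n>\log(1/U),$$
which contradicts the choice of $\ell$. So some $t\le r$ satisfies (10). If this $t$ exceeds $n$, then $t=n$ satisfies (10) as well.

Summing over the sorted indices bounds the entropy at accuracy $\Gamma U$ by $\Gamma V$. The other terms of $H$ are $O(\log^2m)$. $\square$

### Proof of Lemma 10

The construction has two variants. The *plain* variant proves the lemma with $U,V$ read from the first line of (7), whatever the value of $d$. The *tagged* variant handles (b) when $d>\kappa$ and $n>\log m$. In (b), both variants need only $\epsilon\ge m^{-C}$.

The remaining case is $d>\kappa$ and $n\le\log m$. It reduces to the plain variant at $\epsilon'=\epsilon^{1+d/\kappa}$. Indeed $V(\epsilon)\le n^d\epsilon'^{-\kappa}$ and $n\epsilon'\le U(\epsilon)\le\Gamma n\epsilon'$. The last inequality follows by taking $r=\lceil C\log\log m\rceil$ in (7).

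**Step 1: levels.** Put $a=2^{-1/d}$ and $w_j=c_1a^j$, with $\sum_{j\ge1}w_j=1/8$. Let $T_0$ be the number of $j\ge1$ with $nw_j\ge C_1$. The constant $C_1\ge1$ is chosen so large that $\sum_{j\le T_0}e^{-nw_j/2}\le1/2$. Then $a^{T_0}\asymp1/n$.

In the plain variant, set $T=T_0$ and $r=0$.

In the tagged variant, set $T=\max(T_0,\lfloor d\log_2(1/\epsilon)\rfloor)$, so that $a^T\asymp\epsilon$. Define $t_0=T$ and $t_{i+1}=\lfloor\theta t_i\rfloor$. Let $r$ be the first index with $t_r\le T_0$. Since $|t_i-\theta^iT|\le d/\kappa$, we have $w_{t_i}\asymp\epsilon^{\theta^i}$ and $r\le C\log\log m$.

For $i<r$ we have $nw_{t_i}<C_1$. Also $n\epsilon^{\theta^{r+i}}\ge(n\epsilon^{\theta^r})^{\theta^i}\ge c^{\theta^i}$ for all $i\ge0$. Thus, in both variants, $F=\prod_{i<r}nw_{t_i}$ satisfies
$$C^{-r-1}U\le n\epsilon F\le C^{r+1}U.\tag{11}$$

If $\beta>0$, put $G=\lceil C_2\sqrt{\log m}\rceil$ and $\lambda=G^{-k-1}/16$. Call the first $G$ levels $j\ge1$ with $\sqrt n\,w_j\le\lambda$ *hidden*. If $\beta=0$, put $G=0$. All other levels are *visible*.

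For $i<r$, *block $i$* consists of the visible levels in $(\max(t_{i+1},T_0),\,t_i]$. Let $J_i$ be the number of sign patterns on the block, and let $G_i$ be the number of hidden levels in the same interval. Then
$$J_i\le Cw_{t_i}^{-\kappa},\qquad J_i^{-1}\le C2^{G_i}nw_{t_i}.\tag{12}$$
The first bound holds because the interval has length at most $\kappa t_i/d+1$. For $i<r-1$, the second holds because the length is at least $\kappa t_i/d\ge t_i/d$. For $i=r-1$, it holds because $d>1$ gives $2^{-(t_i-T_0)}\le a^{t_i-T_0}$.

**Step 2: the models.** Let $v_1,v_2,\dots$ be independent fair signs. Let $\xi$ list the visible signs of level at most $T$. It takes $K\ge2^{T-G}$ values. Let $\sigma$ be the product of the hidden signs if $\beta>0$, and an independent fair sign if $\beta=0$.

Put $N=\lceil\epsilon^{-\kappa}\rceil$, so that $KN\ge c2^{-G}V$. The models are indexed by $\tau\in\{\pm1\}^{K\times N}$.

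A *bump* on a cube is a rescaled copy of a fixed Lipschitz density that vanishes on the boundary of the unit cube. A bump of mass $w$ and side $l$ has $s$-Hölder constant at most $Cwl^{-k-s}$. Let $\mathcal P_\tau$ be the law of the random density made of the following disjoint *zones*.

- *Visible level $j$.* There are two cubes of side $cw_j^{1/(k+s)}$. The one indexed by $v_j$ carries a bump of mass $w_j$.
- *Hidden level $j$.* There are two cubes of side $c/G$. The one indexed by $v_j$ carries a bump of mass $\lambda+w_j$, and the other a bump of mass $\lambda$.
- *Tag $i<r$.* A dyadic cube of side of order $1/r$ is split into between $J_i$ and $2^kJ_i$ equal dyadic cubes, of side $l_i$. The sign patterns on block $i$ index distinct cubes. The cube of the realized pattern carries the mass $w_{t_i}/r^2$, spread uniformly.
- *Detail.* There are $2N$ cubes of side $cN^{-1/k}$, indexed by $b\le N$ and $e=\pm1$. Cube $(b,e)$ carries a bump of mass $\frac{\epsilon}{16N}(1+\frac12e\sigma\tau_{\xi,b})$.
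- *Filler.* One bump of constant side carries the remaining mass.

For small constants these zones fit in $[0,1]^k$. The total mass of each zone does not depend on $v$, $\sigma$ or $\tau$.

Set $f=\omega\sigma$, and let $Y\in\{\pm1\}$ have mean $f$. For $\beta=0$ take $\omega=1/2$. For $\beta>0$ take $\omega=\frac12\min(1,Lw_{j^*}^\beta)$, where $j^*$ is the last hidden level. In both cases $\Gamma^{-1}n^{-\beta}\le\omega^2\le Cn^{-\beta}$.

**Step 3: the assumptions hold.** The bumps have disjoint supports and bounded Hölder constants, so their sum is $s$-Hölder with a bounded constant. By (12), tag $i$ has mass at most $Cl_i^s/r$. It is unchanged by $\Pi_j$ when $2^{-j}\le l_i$. The tags therefore add at most $C2^{-js}$ to $\|p-\Pi_jp\|$, and (B2) holds.

Two densities whose signs differ at level $j$ are at least $2w_j$ apart. Since the density determines $\sigma$, $f$ is well defined. If $\beta>0$, a change of $\sigma$ requires a change of a hidden sign, so (B1) holds on the support. The usual Hölder extension, clipped to $[-1,1]$, defines $f$ elsewhere.

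Two densities that share $\sigma$ and the first $j$ signs are within $Ca^j$ of each other. To see this, note that tag $i$ can differ only if $t_i>j$. The detail zone can differ only if $T>j$, and its mass is at most $Ca^T$. Sharing these signs has probability at least $2^{-j-1}$.

Together with the separation above, this gives $\Phi_P(t)\asymp\min(1,t^d)$ on the support. Hence (6) holds.

**Step 4: the hidden zones reveal almost nothing.** Suppose that $\beta>0$. Condition on the list $\mathbf z$ of the zones in which the $n$ points fall. This list is independent of $(v,\sigma,Y)$.

Let $Q_{j,\pm}$ be the law of the points in hidden zone $j$ given $v_j=\pm1$. For one point, the two laws have Hellinger affinity $\sqrt{1-t^2}$, where $t=w_j/(2\lambda+w_j)$. Hence $\frac12\|Q_{j,+}-Q_{j,-}\|\le\sqrt n\,w_j/\lambda$.

Given $\sigma$, the hidden points are independent of the rest of the observation, and have law
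$$\bigotimes_j\frac{Q_{j,+}+Q_{j,-}}2+\sigma\bigotimes_j\frac{Q_{j,+}-Q_{j,-}}2 .$$
The second term has norm at most $a^{G(G-1)/2}$. We drop it, which makes the hidden points independent of $\sigma$.

The regret of an estimator with values in $[-1,1]$ equals $\mathbb E(\hat f-Y)^2-\inf_{g'}\mathbb E(g'-Y)^2$. Dropping the term therefore changes it by at most $Cma^{G(G-1)/2}$. For large $C_2$ this is negligible against the claimed bound, which is at least $m^{-C}$. We work with the modified law from now on.

**Step 5: the information in one bag.** Let $S$ be the set of values of $\xi$ that are compatible with the points in the visible and tag zones. Given those points, $\xi$ is uniform on $S$. The size $|S|$ is a function of $\mathbf z$, and $\mathbb P(\xi_0\in S\mid\mathbf z)=|S|/K$ for every fixed $\xi_0$.

Let $(b_i,e_i)$, $i\le M$, index the cubes of the points in the detail zone. Then $M$ is binomial $(n,\epsilon/8)$, and the $b_i$ are independent and uniform. Condition on the whole observation except $(e_1,\dots,e_M,Y)$, recording each detail point by $b_i$ and its relative position in its cube. The law of these conditioning variables does not depend on $\tau$.

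Relative to uniform signs, the conditional likelihood of $(e_1,\dots,e_M,Y)$ is
$$\frac1{|S|}\sum_{\xi\in S}\mathcal L_\xi,\qquad \mathcal L_\xi=\frac12\sum_{\sigma=\pm1}(1+\omega\sigma Y)\prod_{i\le M}\Big(1+\frac12\sigma e_i\tau_{\xi,b_i}\Big).$$
Here $2^{-M-1}\le\mathcal L_\xi\le(3/2)^{M+1}$. For $M=1$,
$$\mathcal L_\xi=1+\tfrac\omega2Ye_1\tau_{\xi,b_1}.\tag{13}$$

Flip one coordinate $\tau_{\xi_0,b}$. This changes only $\mathcal L_{\xi_0}$, and only if some $b_i$ equals $b$. That event has conditional probability at most $M/N$. So the $\chi^2$-divergence between the two laws of $(\mathcal X,Y)$ satisfies
$$\chi^2\le\frac1{KN}\,\mathbb E\Big[\frac1{|S|}\Big(4\omega^2\mathbf 1\{M=1\}+M(9/2)^{M+1}\mathbf 1\{M\ge2\}\Big)\Big].\tag{14}$$

Let $M_i$ count the points in tag $i$, and let $M'$ count those in visible levels above $T_0$. The latter zones have total mass at most $C/n$. Without a point in tag $i$, the signs of block $i$ can be revealed only one at a time, by points counted in $M'$. Hence
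$$|S|^{-1}\le2^{M'}\prod_{i<r}(J_i^{-1}+M_i).$$

Given $M$, the other counts are multinomial, with cell probabilities increased by a factor of at most two. So, for any set $D$ of tags,
$$\mathbb E\Big[2^{M'}\prod_{i\in D}M_i\ \Big|\ M\Big]\le(1+C/n)^n\prod_{i\in D}2nw_{t_i}.$$
With (12), this gives $\mathbb E[|S|^{-1}\mid M]\le C^{r+1}2^GF$.

Insert this bound in (14). Using $\mathbb P(M=i)\le(n\epsilon)^i/i!$, (11) and $KN\ge c2^{-G}V$, we obtain
$$\chi^2\le C^{r+1}4^G\,\frac UV\,(\omega^2+n\epsilon).$$
In (a) we have $r=G=0$. In (b) the prefactor is at most $\Gamma$. In both cases the hypothesis, with a suitable constant, gives $m\chi^2\le1$. By Pinsker's inequality, the laws of the training sample under neighboring values of $\tau$ are then within $2^{-1/2}$ in total variation.

**Step 6: Assouad's argument.** Let $E=\{M=1,\ |S|=1\}$. This event occurs if the detail zone and each tag receive exactly one point, and every visible level $j\le T_0$ receives at least one.

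The detail and tag zones have total mass at most $\min(1/4,C/n)$. If $T_0\ge1$ or $r\ge1$, then $n-r-1\ge n/2$. The choice of $T_0$ and (11) therefore give
$$\mathbb P(E)\ge c\,n\epsilon\prod_{i<r}\frac{nw_{t_i}}{2r^2}\ge\begin{cases}cn\epsilon&\text{in the plain variant,}\\ \Gamma^{-1}U&\text{in the tagged variant.}\end{cases}$$

On $E$, the law of the bag does not depend on $\tau$. The pair $(\xi,b_1)$ is observed and is uniform over its $KN$ values. By (13), the Bayes predictor there is $\frac\omega2e_1\tau_{\xi,b_1}$.

Flipping $\tau_{\xi,b}$ thus changes the Bayes predictor by $\omega$ on an event of probability $\mathbb P(E)/(KN)$, and these events are disjoint. On such an event, the two squared errors of any prediction sum to at least $\omega^2/2$. Averaging over $\tau$ and summing over $(\xi,b)$ shows that every estimator has maximal regret at least
$$\tfrac14(1-2^{-1/2})\,\omega^2\,\mathbb P(E).$$
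This proves both parts. $\square$
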